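# A SHARP $(\log N)^{1/4}$ OVERSHOOT LAW FOR ZGS-BASED SURROGATE LEARNING WITH SMALL GAINS ON FIXED UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the distributed Bayesian optimization algorithm ZGS-ED-DLCB, $N$ agents fit a ridge-regression surrogate by finitely many steps of an event-driven *zero-gradient-sum* (ZGS) recursion. Each agent then acts on its own iterate. The known convergence theorems control a sum over the network, so they allow one agent's error to grow by a factor of order $\sqrt N$ before it decays. We determine the true order on fixed undirected networks. If the gain is at most a fixed fraction $c<1$ of the smallest Hessian eigenvalue divided by the largest degree, as in the published algorithm, the factor is $O((\log N)^{1/4})$ for all graphs, feature dimensions and condition numbers. Here initial errors are measured in the local Hessian norms, and the trigger contributes an additive term. The exponent $1/4$ cannot be lowered: for small trigger thresholds it is attained on a binary tree whose agents hold at most one noise-free observation each. For noise-free objectives in the span of the features, we also find the exact order of the exploration parameter that keeps every local confidence bound valid. For $c>1$, the growth can be polynomial in $N$.

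## 1 INTRODUCTION

Anonymous (n.d.), called the source paper below, proposes ZGS-ED-DLCB for Bayesian optimization without a server. In every round, each agent fits a *random Fourier feature* (RFF) model to its private data. The agents then run $K$ steps of an event-driven ZGS recursion, and each chooses its next query by minimizing a lower confidence bound. The main theorem of that paper bounds the sum of the agents' squared distances to the pooled solution by a geometrically decaying quantity.

A query, however, depends on a single agent's model at a finite step $K$. The guaranteed decay slows as data accumulate and as the network becomes less well connected, so a fixed $K$ need not outlast the transient. During the transient, a bound on the sum allows the errors of all $N$ agents to gather at one of them. We ask how much of this gathering is possible.

With one feature there is none, because each undisturbed update is a convex combination when the gain is small. With several features, agents that have sampled different inputs have Hessians that do not commute, and the maximum principle fails. We show that the resulting overshoot is unbounded, but that it grows only as the fourth root of $\log N$.

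The closest earlier results are the Lyapunov bounds of Lu & Tang (2012), who introduced ZGS, and their event-driven versions in Chen & Ren (2016) and the source paper. All of them concern network-wide sums. Trinh et al. (2022) prove asymptotic convergence for matrix-scaled consensus, which includes the same linear dynamics in continuous time. Bamieh et al. (2012) and Tegling et al. (2022) study how noise sensitivity and stability scale with network size in other consensus models. We know of no earlier bound for vector-valued ZGS that improves the factor $\sqrt N$ uniformly over graphs and times.

The contributions are as follows.

- We reduce the single-agent factor from $\sqrt N$ to $O((\log N)^{1/4})$ for the gains in the source paper's main theorem. Averaging the iterates removes the dependence on $N$ altogether (Theorem 1).
- We construct a matching example with a common objective, no noise, two distinct inputs and condition number two (Theorem 2).
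- For noise-free linear objectives, unit regularization, small thresholds and Hessians bounded by $\kappa$, the least valid exploration parameter has order $\min\{N,\kappa\sqrt{\log(\mathrm e+N/\kappa)}\}$. The lower bound needs a mild condition on the features (Corollary 1).
- The gain limit in the source paper's Lemma 2 is conservative for convergence but sharp for single agents. At any fixed larger multiple of that limit below two, the overshoot can be a power of $N$ (Proposition 1).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 SURROGATES AND THE EVENT-DRIVEN ZGS RECURSION

We fix one round of optimization and drop its index. The network has symmetric weights $a_{ij}\ge0$, Laplacian $\mathcal L$ and largest degree $d_{\max}=\max_i\sum_ja_{ij}$. Note that $d_{\max}\le\lambda_{\max}(\mathcal L)\le 2d_{\max}$.

All agents use one feature map $s(x)\in\mathbb R^n$, such as RFF (Rahimi & Recht, 2007). Agent $i$ has a feature matrix $S_i$ and outputs $Y_i$, possibly empty. Its Hessian is $H_i=S_i^\top S_i+\sigma I$ with $\sigma>0$. Let $\xi>0$ satisfy $H_i\succeq\xi I$ for all $i$; the choice $\xi=\sigma$ is always allowed.

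Stage 1 of ZGS-ED-DLCB, with gain $\gamma>0$, is

$$W_i(k+1)=W_i(k)+\gamma H_i^{-1}\sum_ja_{ij}\big(\hat W_j(k)-\hat W_i(k)\big),\qquad W_i(0)=H_i^{-1}S_i^\top Y_i. \tag{1}$$

Here $\hat W_i(k)$ is the most recent broadcast of agent $i$. The target is the pooled solution $W^*=(\sum_iH_i)^{-1}\sum_iS_i^\top Y_i$.

An agent broadcasts whenever this is needed to keep $e_i(k)=\hat W_i(k)-W_i(k)$ within

$$\|e_i(k)\|^2\le\alpha\beta^k,\qquad \alpha\ge0,\quad 0<\beta<1. \tag{2}$$

We use no other property of the trigger. We summarize its size by $\tau=2\sqrt\alpha/(1-\sqrt\beta)$.

### 2.2 SINGLE-AGENT ERROR

**Local Confidence Bounds.** Only weights are exchanged, so we take the posterior deviation of agent $i$ to be that of its local linear model. With exploration parameter $\vartheta$, its acquisition function is

$$\mathrm{LCB}_i(x)=s(x)^\top W_i(K)-\sqrt\vartheta\,\|s(x)\|_{H_i^{-1}}. \tag{3}$$

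If $f=s^\top w$ and $\|W_i(K)-w\|_{H_i}^2\le\vartheta$, then $\mathrm{LCB}_i\le f$ by Cauchy–Schwarz.

**Problem Formulation.** Fix a reference vector $w$, such as $W^*$ or the weight vector of the objective. We seek bounds on $W_i(k)-w$, uniform in $i$ and $k$, in terms of

$$B_w=\max_j\|W_j(0)-w\|_{H_j}+\tau\sqrt\xi .$$

The source paper's bound starts from $\sum_j\|W_j(0)-W^*\|_{H_j}^2$, which can be of order $NB_{W^*}^2$.

**Problem Transformation.** Put $u_i(k)=W_i(k)-w$, $H=\mathrm{diag}(H_i)$, $T=I-\gamma H^{-1}\mathcal L$ and $\|u\|_*=\max_j\|u_j\|_{H_j}$. Then

$$u(k)=T^ku(0)+\sum_{m<k}T^{k-1-m}g(m),\qquad g(m)=-\gamma H^{-1}\mathcal L\,e(m). \tag{4}$$

If $\gamma d_{\max}\le\xi$, then (2) gives $\|g(m)\|_*\le2\sqrt{\xi\alpha}\,\beta^{m/2}$. Hence

$$\sum_{m\ge0}\|g(m)\|_*\le\tau\sqrt\xi. \tag{5}$$

It therefore suffices to study the powers of $T$.

## 3 THE FOCUSING TREE

On a binary tree, level averages of (1) travel toward the root. A level with Hessian $I+vv^\top$, where $\|v\|=1$, delays the component along $v$ twice as long as the orthogonal components. Our example uses these unequal delays to make many weak pulses reach the root together.

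**Feature Condition.** There are inputs $x_0,x_1$ with $\|s(x_0)\|=\|s(x_1)\|=1$ and $s(x_0)^\top s(x_1)=1/\sqrt2$.

This holds for every continuous unit-norm feature map on a connected domain in which some two inputs have correlation at most $1/\sqrt2$. Sine–cosine RFF and the normalized RFF of Dai et al. (2020) have unit norm. Two features suffice, as $s(x)=(\cos x,\sin x)$ shows.

### 3.1 PULSE SPLITTING

Write $s_j=s(x_0)$ for even $j$ and $s_j=s(x_1)$ for odd $j$, and let $\Pi_j=s_js_j^\top$. Define lists $b^j=(b^j_0,\dots,b^j_{2^j-1})$ of vectors by

$$b^0=(s_0),\qquad b^j=\big((I-\Pi_j)b^{j-1},\ \Pi_jb^{j-1}\big). \tag{6}$$

The matrices act on each entry, and the two resulting lists are concatenated. This is a form of the Golay–Rudin–Shapiro recursion (Rudin, 1959). Optics uses the same doubling scheme to divide and recombine laser pulses (Zhou et al., 2007).

**Lemma 1.** Let $J\ge1$ and $M=2^J$. For some $w\in\{s_J,-s_J\}$, at least $M/4$ entries of $b^J$ equal $M^{-1/2}w$.

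*Proof.* In the plane spanned by $s_0$ and $s_1$, a vector parallel or orthogonal to $s_{j-1}$ makes an angle of $45^\circ$ with the line through $s_j$. By induction, every entry of $b^j$ lies in this plane, has norm $2^{-j/2}$, and is parallel or orthogonal to $s_j$. The last $M/2$ entries of $b^J$ are parallel to $s_J$. Choose their more frequent sign. ∎

### 3.2 DESCRIPTION OF THE INSTANCE

Let $\sigma=1$ and $f=s^\top w$, with $w$ from Lemma 1. Take an integer $R\ge1$ and a positive multiple $\ell$ of $8$, and set

$$r_j=(2^j-1)\ell,\qquad D=(2M-1)\ell.$$

The root $o$ has $2R$ children, and every agent at depth $1,\dots,D$ has two children. This uses at most $R2^{D+2}$ agents. Any further agents form a path below one leaf. All edges have weight one, and all observations are exact values of $f$.

The root observes $x_0$ exactly $R-1$ times. The other data are assigned in two stages.

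**Stage 1: Delay blocks.** For $j=1,\dots,J$, every agent at a depth in $(r_{j-1},r_j]$ observes the input with feature $s_j$ once.

**Stage 2: Source cells.** Below depth $r_J$, place consecutive cells $q=1,\dots,M$.

- If $b^J_{M-q}=M^{-1/2}w$, cell $q$ is *full*. It has $\ell/2$ levels, whose agents observe the input with feature $s_J$ once.
- Otherwise cell $q$ is *empty*. It has $\ell$ levels, whose agents have no data.

The cells end by depth $D$. All deeper agents have no data.

## 4 THEORETICAL RESULTS

**Network Assumptions.** The network is fixed, undirected and connected, with $N\ge2$. We write $\Lambda(x)=\log(\mathrm e+x)$.

### 4.1 UPPER BOUNDS

The first lemma shows that a maximum principle survives after averaging in time. Integrating in time for this purpose is familiar from reaction–diffusion systems with unequal diffusivities (see Pierre, 2010).

**Lemma 2.** If $\gamma d_{\max}\le\xi$, then $\sum_i\|(Tu)_i\|_{H_i}^2\le\sum_i\|u_i\|_{H_i}^2$ for every $u$. Moreover, for every agent $i$ and $0\le q<1$,

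$$\xi(1-q)\sum_{k\ge0}q^k\|(T^ku)_i\|^2\le\|u\|_*^2 .$$

App. B gives the proof. To pass from averages to single steps, we extend this estimate to complex times. The tool is a Hilbert-space form of the sector inequality of Liskevich & Perelmuter (1995), proved in App. C for completeness.

**Lemma 3.** Let $p>2$, and let $x,y$ belong to a complex Hilbert space. Then $\zeta=\langle x-y,\ \|x\|^{p-2}x-\|y\|^{p-2}y\rangle$ satisfies $|\operatorname{Im}\zeta|\le\sqrt p\,\operatorname{Re}\zeta$.

**Theorem 1.** Suppose that $\gamma d_{\max}\le c\,\xi$ with $0<c<1$. Under (1) and (2), for all $w$, $i$, $k$, $K$ and every $\kappa$ with $H_i\preceq\kappa\xi I$,

$$\xi\,\|W_i(k)-w\|^2\le\frac{180}{1-c}\sqrt{\Lambda(N)}\;B_w^2, \tag{7}$$

$$\|W_i(k)-w\|_{H_i}^2\le\min\Big\{N,\ \frac{180}{1-c}\,\kappa\sqrt{\Lambda(N/\kappa)}\Big\}B_w^2, \tag{8}$$

$$\frac{\xi}{K+1}\sum_{k=0}^K\|W_i(k)-w\|^2\le\mathrm e\,B_w^2. \tag{9}$$

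App. D gives the proof.

**Remark 1: Range of gains.** Theorem 1 of the source paper assumes $\xi=1$ and $\gamma<3/(4\lambda_{\max}(\mathcal L))$, so $c=3/4$ covers it. Every gain allowed by its Lemma 2 is below $\xi/\lambda_{\max}(\mathcal L)$, and is therefore covered by some $c<1$.

**Remark 2: Averaging.** By (9) and convexity, the mean of an agent's iterates is within $\sqrt{\mathrm e/\xi}\,B_w$ of $w$, whatever the size of the network. Computing this mean needs no communication.

### 4.2 LOWER BOUNDS

**Theorem 2.** There are absolute constants $c_0,c_1>0$ with the following property. Assume the Feature Condition, and let $\sigma=\xi=1$. For all integers $N\ge2$ and $1\le R\le N$, there are an unweighted tree on $N$ agents with root $o$, a unit vector $w$, and noise-free observations of $f=s^\top w$ such that:

1. The root observes $x_0$ exactly $R-1$ times. Every other agent has at most one observation, at $x_0$ or $x_1$. If $R=1$, the tree is binary.
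2. For every $0<\gamma\le3/(4d_{\max})$ and every trigger with $\tau\le c_1$, some step $k$ satisfies

$$s(x_0)^\top W_o(k)-f(x_0)\ \ge\ c_0\,\Lambda(N/R)^{1/4}. \tag{10}$$

App. E gives the proof.

**Remark 3: Sharpness of (7).** For noise-free data with $\sigma=\|w\|=1$, we have $W_i(0)-w=-H_i^{-1}w$ and $W^*-w=-N(\sum_iH_i)^{-1}w$. Thus

$$\|W_i(0)-w\|_{H_i}\le1,\qquad\|W^*-w\|\le1. \tag{11}$$

So with $R=1$, every agent starts and ends within distance one of $w$, while the root's error in between has order $(\log N)^{1/4}$. This matches (7), with either $w$ or $W^*$ as the reference. For any given $\alpha$ and $\beta$, scaling up $f$ gives the same conclusion relative to $B_w$.

**Corollary 1.** Assume the Feature Condition, $\sigma=1$, $\tau\le c_1$, and the source paper's gain $\gamma=5/(8\lambda_{\max}(\mathcal L))$. Let $\kappa\ge2$. Consider all $N$-agent networks with all $H_j\preceq\kappa I$ and noise-free observations of some $f=s^\top w$ with $\|w\|\le1$. The least $\vartheta$ for which $\mathrm{LCB}_i\le f$ holds on all these instances, for all $i$ and $K$, is

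$$\Theta\Big(\min\big\{N,\ \kappa\sqrt{\log(\mathrm e+N/\kappa)}\big\}\Big),$$

with absolute constants.

App. F gives the proof. At exact consensus, $\vartheta=\kappa$ suffices by (11). The logarithmic factor is therefore caused by stopping early.

**Proposition 1.** For every $c\in(1,2)$ there are $\delta>0$ and arbitrarily large unweighted networks, with one feature and noise-free data, for which the following holds. With $\xi=\min_iH_i$, $\gamma=c\,\xi/\lambda_{\max}(\mathcal L)$ and $\alpha=0$, recursion (1) converges, but some agent $o$ and step $k$ satisfy

$$|W_o(k)-W^*|\ \ge\ \tfrac12(N^\delta-1)\max_j|W_j(0)-W^*|>0 .$$

App. G gives the proof.

## 5 DISCUSSIONS

**Origin of the Exponent.** A binary tree has depth $D$ of order $\log N$. Over that distance, diffusion blurs a pulse to width $\sqrt D$, so about $\sqrt D$ pulses can be kept apart. Merging them adds their energies and multiplies the amplitude by $D^{1/4}$. Theorem 1 shows that no undirected graph, dimension or choice of Hessians does better.

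**Scope.** The bounds (7)–(9) do not decay with $k$, so the known geometric bounds take over after the transient. The constants are not optimized. With $c=3/4$, bound (7) improves on the factor $N$ once there are a few thousand agents, while (9) does so from $N=3$. The lower bounds are asymptotic and use chosen initial data sets. We do not claim that the acquisition rule generates these data, and we prove no regret bound.

## 6 CONCLUSION

For the gains used by ZGS-ED-DLCB on fixed undirected networks, the single-agent guarantee improves from $\sqrt N$ to $(\log N)^{1/4}$, and no further. In the noise-free linear setting, the same analysis fixes the order of the exploration parameter that early stopping requires. The order of the overshoot at the boundary gain $\gamma=\xi/\lambda_{\max}(\mathcal L)$ remains open, as does the exact exponent above it.

## A NOTATIONS

We write $\|v\|_Q^2=v^*Qv$. Complex inner products are linear in the first argument. An $N\times N$ matrix acts blockwise on stacked vectors. The symbols $\mathrm e$ and $\mathrm i$ denote Euler's number and the imaginary unit, and $C$ denotes an absolute constant that may change from line to line.

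In App. B and App. D we divide every $H_i$ and $\gamma$ by $\xi$. This leaves $T$ unchanged and lets us take $\xi=1$. There we write $g_{ij}=\gamma a_{ij}$, $G=\gamma\mathcal L$ and $A=H^{-1}G=I-T$. The matrix $A$ is self-adjoint for the inner product defined by $H$, and its spectrum lies in $[0,\lambda_{\max}(G)]$.

## B PROOF OF LEMMA 2

Let $\Delta_i=\sum_jg_{ij}(u_j-u_i)$. Since $H_i\succeq I$ and $\sum_jg_{ij}\le1$, Cauchy–Schwarz gives $\|\Delta_i\|^2_{H_i^{-1}}\le\sum_jg_{ij}\|u_j-u_i\|^2$. Hence

$$\|(Tu)_i\|_{H_i}^2-\|u_i\|_{H_i}^2=2\operatorname{Re}\langle u_i,\Delta_i\rangle+\|\Delta_i\|_{H_i^{-1}}^2\le\sum_jg_{ij}\big(\|u_j\|^2-\|u_i\|^2\big). \tag{12}$$

Summing over $i$ proves the first claim.

The first claim implies that the series

$$F_i=\sum_kq^k\|(T^ku)_i\|^2,\qquad E_i=\sum_kq^k\|(T^ku)_i\|_{H_i}^2$$

converge. Apply (12) to $T^ku$, multiply by $q^{k+1}$, and sum over $k$:

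$$(1-q)E_i-\|u_i\|_{H_i}^2\le q\sum_jg_{ij}(F_j-F_i).$$

At an index $i$ maximizing $F_i$, the right side is nonpositive. Since $F_i\le E_i$, we obtain $(1-q)\max_jF_j\le\|u\|_*^2$. ∎

## C PROOF OF LEMMA 3

The claim is clear if $x$ or $y$ is zero. Otherwise, by homogeneity, assume $\|x\|=\mathrm e^t$ and $\|y\|=\mathrm e^{-t}$. Then $\mu=\langle x,y\rangle$ has $|\mu|\le1$, and

$$\tfrac12\operatorname{Re}\zeta=\cosh(pt)-\cosh((p-2)t)\operatorname{Re}\mu,\qquad\tfrac12\operatorname{Im}\zeta=\sinh((p-2)t)\operatorname{Im}\mu .$$

By Cauchy–Schwarz,

$$\tfrac12\big(\operatorname{Re}\zeta-p^{-1/2}|\operatorname{Im}\zeta|\big)\ge\cosh(pt)-\sqrt{1+(1+1/p)\sinh^2((p-2)t)} .$$

The right side is nonnegative, because $|\sinh((p-2)t)|\le(1-2/p)|\sinh(pt)|$ and $(1+1/p)(1-2/p)^2\le1$. ∎

## D PROOF OF THEOREM 1

Fix an agent $o$, a number $\kappa\ge1$, and a matrix $Q\succ0$ with $Q\preceq H_o$ and $Q\preceq\kappa I$. We first show that, for $\|u\|_*\le1$,

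$$\|(T^ku)_o\|_Q^2\le\frac{180}{1-c}\,\kappa\sqrt{\Lambda(N/\kappa)}. \tag{13}$$

This is clear for $k=0$. For $k\ge1$, put

$$\delta=1/k,\quad z_0=1+\delta,\quad\rho=c+\delta,\quad p=4\Lambda(N/\kappa),\quad\eta=p^{-1/2}\le\tfrac12,$$

and let $v(z)=(zI-T)^{-1}u$. Steps 1 and 2 prove

$$\int\|v_o(z)\|_Q^2\,|dz|\le2\pi\kappa/\delta \tag{14}$$

on one circle and on each of two lines.

**Step 1: The circle $|z-(1-c)|=\rho$.** Lemma 2 applies to $T_c=I-A/c$. For $z=1-c+\rho\mathrm e^{\mathrm i\varphi}$,

$$v(z)=\sum_{m\ge0}c^m(\rho\mathrm e^{\mathrm i\varphi})^{-m-1}T_c^mu .$$

Parseval's identity and Lemma 2 with $q=c^2/\rho^2$ give

$$\int\|v_o\|^2|dz|=\frac{2\pi}\rho\sum_mq^m\|(T_c^mu)_o\|^2\le\frac{2\pi\rho}{\rho^2-c^2}\le\frac{2\pi}\delta .$$

Since $Q\preceq\kappa I$, (14) follows.

**Step 2: The lines $z=z_0+\mathrm i\nu\omega$, $\omega\in\mathbb R$, where $\nu=1\pm\mathrm i\eta$.** For $t\ge0$ let

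$$y(t)=\exp\big(-t(\delta I+A)/\nu\big)u.$$

This function decays exponentially, and $\int_0^\infty\mathrm e^{-\mathrm i\omega t}y(t)\,dt=\nu\,v(z)$. By Plancherel's theorem,

$$\int\|v_o\|_Q^2|dz|=\frac{2\pi}{|\nu|}F,\qquad F=\int_0^\infty\|y_o\|_Q^2\,dt. \tag{15}$$

Regard each $y_i$ as an element of $L^2([0,\infty);\mathbb C^n)$, with norm $U_i$. Let $E_i=\int_0^\infty\|y_i\|^2_{H_i}dt$, so that $E_i\ge U_i^2$. The functions $y_i$ satisfy

$$|\nu|^2H_i\dot y_i=-\bar\nu\big(\delta H_iy_i+(Gy)_i\big).$$

Take the $L^2$ inner product with $y_i$, and then the real part:

$$\delta E_i+\operatorname{Re}\big(\bar\nu\langle(Gy)_i,y_i\rangle\big)=\tfrac12|\nu|^2\|u_i\|_{H_i}^2\le\tfrac12|\nu|^2 .$$

Multiply by $U_i^{p-2}$ and sum over $i$. By symmetry of the weights, the Laplacian terms add up to

$$\sum_{i<j}g_{ij}\operatorname{Re}\Big(\bar\nu\big\langle y_i-y_j,\ U_i^{p-2}y_i-U_j^{p-2}y_j\big\rangle\Big).$$

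This sum is nonnegative by Lemma 3, since $\operatorname{Re}(\bar\nu\zeta)\ge\operatorname{Re}\zeta-\eta|\operatorname{Im}\zeta|$.

Set $X=\sum_iU_i^{p-2}E_i$, so that $X\ge\sum_iU_i^p$, and set $C_\delta=|\nu|^2/(2\delta)$. Hölder's inequality gives

$$X\le C_\delta\sum_iU_i^{p-2}\le C_\delta N^{2/p}X^{1-2/p}.$$

Thus $X\le NC_\delta^{p/2}$. On the other hand, $E_o\ge F$ and $U_o^2\ge F/\kappa$, so $X\ge\kappa(F/\kappa)^{p/2}$. Therefore

$$F\le\kappa(N/\kappa)^{2/p}C_\delta\le\sqrt{\mathrm e}\,\kappa\,C_\delta .$$

Inserting this in (15) proves (14), because $\sqrt{\mathrm e}\,|\nu|\le2$.

**Step 3: The contour.** Consider the convex set

$$\Omega=\{z:\ |z-(1-c)|\le\rho,\quad\operatorname{Re}z+\eta|\operatorname{Im}z|\le z_0\}.$$

Its interior contains $[1-2c,1]$, and hence the spectrum of $T$. Its boundary lies in the union of the three curves above, so

$$\int_{\partial\Omega}\|v_o\|_Q^2|dz|\le6\pi\kappa k.$$

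For $z\in\Omega$ write $\zeta=z_0-z$. The two constraints give $|\zeta|^2\le2\rho\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta\ge\eta|\zeta|/2$. Since $z_0-\rho=1-c$,

$$|z|^2=z_0^2-2z_0\operatorname{Re}\zeta+|\zeta|^2\le z_0^2-(1-c)\eta|\zeta| .$$

Using $z_0\le2$ and $z_0^{2k}\le\mathrm e^2$, we get

$$|z|^{2k}\le\mathrm e^2\exp\big(-k(1-c)\eta|\zeta|/4\big).$$

The part of $\partial\Omega$ within distance $r$ of $z_0$ lies on the boundary of a convex subset of a disc of radius $r$. Its length is therefore at most $2\pi r$. Consequently,

$$\int_{\partial\Omega}|z|^{2k}|dz|\le\frac{8\pi\mathrm e^2\sqrt p}{(1-c)k}.$$

Cauchy's formula $T^ku=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}z^kv(z)\,dz$ and Cauchy–Schwarz now yield

$$\|(T^ku)_o\|_Q^2\le\frac1{4\pi^2}\cdot\frac{8\pi\mathrm e^2\sqrt p}{(1-c)k}\cdot6\pi\kappa k=\frac{24\mathrm e^2}{1-c}\,\kappa\sqrt{\Lambda(N/\kappa)} .$$

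This proves (13), as $24\mathrm e^2<180$.

**Step 4: The trigger.** Apply (13) to each term of (4), and use the triangle inequality and (5). The choice $Q=I$, $\kappa=1$ gives (7). The choice $Q=H_o$ gives the second bound in (8). The first bound in (8) follows in the same way from $\|(T^ku)_o\|_{H_o}^2\le N\|u\|_*^2$, a consequence of Lemma 2.

Finally, take $q=K/(K+1)$ in Lemma 2. Since $q^k\ge1/\mathrm e$ for $k\le K$,

$$\sum_{k=0}^K\|(T^ku)_o\|^2\le\mathrm e(K+1)\|u\|_*^2 .$$

Applying Minkowski's inequality to (4) gives (9). ∎

## E PROOF OF THEOREM 2

Steps 1–4 concern the instance of Section 3.2 with $\alpha=0$. Note that $\gamma\le1$.

**Step 1: Level averages.** Let $\bar W_r(k)$ be the average of $W_i(k)$ over depth $r$. For $r\ge1$, all agents at depth $r$ have the same Hessian $h_r=I+P_r$, where $P_r$ is an orthogonal projection of rank at most one. Also $h_r\bar W_r(0)=P_rw$. Put $h_0=H_o/R$, so that $h_0s_0=s_0$.

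Averaging (1) over each level gives

$$\begin{aligned}h_0\big(\bar W_0(k+1)-\bar W_0(k)\big)&=2\gamma\big(\bar W_1-\bar W_0\big)(k),\\ h_r\big(\bar W_r(k+1)-\bar W_r(k)\big)&=\gamma\big(2\bar W_{r+1}-3\bar W_r+\bar W_{r-1}\big)(k),\qquad1\le r\le D.\end{aligned} \tag{16}$$

Let $K=\lceil D/\gamma\rceil$. By (9), (11) and convexity, every level satisfies

$$\gamma\sum_{k<K}\|\bar W_r(k)\|^2\le CD. \tag{17}$$

**Step 2: A test wave.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Define

$$\phi_0(t)=\psi(t/\ell)s_0,\qquad\phi_r(t)=(I-P_r)\phi_{r-1}(t-1)+P_r\phi_{r-1}(t-2).$$

Then $\phi_r$ vanishes outside $(r,2r+\ell)$. Its Fourier transform satisfies $\hat\phi_r(\omega)=\mathrm e^{-\mathrm i\omega h_r}\hat\phi_{r-1}(\omega)$. In particular, $\|\hat\phi_r(\omega)\|$ does not depend on $r$.

Put $t_k=D-\gamma k$ and

$$Z(k)=\sum_{r=0}^D\big\langle\phi_r(t_k),\,h_r\bar W_r(k)\big\rangle.$$

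The support property gives $Z(K)=0$, and $\phi_D(t_k)=\phi_{D+1}(t_k)=0$ for all $k\ge0$. Expand $Z(k+1)-Z(k)$ using (16), collect the coefficient of each $\bar W_r(k)$, and sum over $k<K$. The result is

$$\gamma\sum_{k<K}\psi(t_{k+1}/\ell)\,s_0^\top W_o(k)=Z(0)+\mathcal E,\qquad\mathcal E=\gamma\sum_{r=0}^D\sum_{k<K}\big\langle\varrho_r(t_{k+1}),\bar W_r(k)\big\rangle, \tag{18}$$

where

$$\begin{aligned}\varrho_0(t)&=\gamma^{-1}\big(\phi_0(t)-\phi_0(t+\gamma)\big)+\phi_1(t)-\phi_0(t),\\ \varrho_r(t)&=\gamma^{-1}h_r\big(\phi_r(t)-\phi_r(t+\gamma)\big)+2\phi_{r-1}(t)-3\phi_r(t)+\phi_{r+1}(t),\qquad r\ge1.\end{aligned}$$

**Step 3: The main term.** Block $j$ delays the component along $s_j$ by $2^j\ell$, and the orthogonal component by $2^{j-1}\ell$. Induction with (6) gives

$$\phi_{r_j}(t)=\sum_{m=0}^{2^j-1}\psi\Big(\frac{t-r_j}\ell-m\Big)b^j_m .$$

For $r\le r_J$ we have $2r+\ell\le D$, so $\phi_r(D)=0$. At greater depths, $h_r\bar W_r(0)$ equals $w$ in full cells and is zero elsewhere. Thus only full cells contribute to $Z(0)$.

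Every cell, full or empty, delays the component along $w$ by exactly $\ell$. Also $D-r_J=M\ell$. Hence, if $r$ is the $i$th level of a full cell $q$,

$$\langle\phi_r(D),w\rangle=\psi(1-2i/\ell)\,\langle b^J_{M-q},w\rangle=M^{-1/2}\psi(1-2i/\ell).$$

These terms are nonnegative, and at least $\ell/4$ of them in each full cell equal $M^{-1/2}$. Lemma 1 supplies at least $M/4$ full cells. Therefore

$$Z(0)\ge\ell\sqrt M/16. \tag{19}$$

**Step 4: The remainder.** For $r\ge1$,

$$\hat\varrho_r(\omega)=\Big[\gamma^{-1}(1-\mathrm e^{\mathrm i\gamma\omega})h_r+2(\mathrm e^{\mathrm i\omega h_r}-I)+(\mathrm e^{-\mathrm i\omega h_{r+1}}-I)\Big]\hat\phi_r(\omega).$$

The bracket has norm at most $8|\omega|$, and so does the corresponding multiplier for $r=0$.

Call a level $r\ge1$ *regular* if $h_{r+1}=h_r$. At a regular level the terms linear in $\omega$ cancel, and the bracket has norm at most $7\omega^2$. Every other level is the root or the last level of a block or cell. There are at most $1+J+M\le2M$ such levels.

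For any smooth compactly supported $\varrho$, the fundamental theorem of calculus on intervals of length $\gamma$ gives

$$\gamma\sum_k\|\varrho(t_k)\|^2\le2\|\varrho\|_{L^2}^2+2\gamma^2\|\varrho'\|_{L^2}^2 .$$

Moreover, $\|\phi_0^{(j)}\|_{L^2}^2\le C\ell^{1-2j}$ for $j\le3$. By Plancherel's theorem,

$$\gamma\sum_k\|\varrho_r(t_k)\|^2\le\begin{cases}C\ell^{-3}&\text{if $r$ is regular},\\ C\ell^{-1}&\text{otherwise}.\end{cases}$$

Cauchy–Schwarz in $k$, together with (17) and $D\le2M\ell$, now gives

$$|\mathcal E|\le C\sqrt D\,\big(D\ell^{-3/2}+2M\ell^{-1/2}\big)\le C_1M^{3/2}$$

for an absolute constant $C_1$.

Choose $\ell=C_2M$, where $C_2\ge32C_1$ is a fixed multiple of $8$. By (19), the right side of (18) is at least $\ell\sqrt M/32$. The weights $\gamma\psi(t_{k+1}/\ell)$ on its left side are nonnegative and sum to at most $2\ell$. So some $k<K$ satisfies

$$s_0^\top W_o(k)\ge\sqrt M/64 .$$

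**Step 5: The number of agents.** Since $D+2\le2C_2M^2$, the instance fits into $N$ agents whenever $2C_2M^2\le\log_2(N/R)$.

Suppose that $N/R$ exceeds a sufficiently large absolute constant, and take the largest admissible power of two $M$. Then $M^2>\log_2(N/R)/(8C_2)$. As $|f(x_0)|\le1$, the prediction error at the step found above is at least $\sqrt M/64-1$. This is at least $2c_0\Lambda(N/R)^{1/4}$ for an absolute $c_0>0$.

For the remaining, bounded values of $N/R$, use instead a path rooted at one end, in which only the root may have data, and take $w=-s_0$. The spectrum of $T$ lies in $[-1/2,1]$ and $\sum_iH_iW_i$ is conserved, so the iterates converge to $W^*$. We have

$$s_0^\top(W^*-w)=\frac N{N+R-1}>\frac12.$$

After decreasing $c_0$, the bound $2c_0\Lambda(N/R)^{1/4}$ holds at some step in this case too.

**Step 6: The trigger.** By (4), the triggered trajectory differs from the one with $\alpha=0$ by $\sum_{m<k}T^{k-1-m}g(m)$. Apply (13) with $Q=H_o$, $\kappa=R$ and $c=3/4$, and use (5). The difference at the root has $H_o$-norm at most $27\tau\sqrt R\,\Lambda(N/R)^{1/4}$.

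Since $\|s_0\|_{H_o^{-1}}=R^{-1/2}$, the root's prediction at $x_0$ changes by at most $27\tau\Lambda(N/R)^{1/4}$. Taking $c_1=c_0/27$ proves (10). ∎

## F PROOF OF COROLLARY 1

Take $\xi=1$ and $c=5/8$. By (11), $B_w\le1+c_1$. The upper bound follows from (8) and the observation after (3).

For the lower bound, use Theorem 2 with $R=\min\{\lfloor\kappa\rfloor,N\}$. All its Hessians are at most $\kappa I$. Let $K$ be the step in (10). Since $\|s(x_0)\|_{H_o^{-1}}=R^{-1/2}$, the inequality $\mathrm{LCB}_o(x_0)\le f(x_0)$ forces

$$\vartheta\ge c_0^2R\sqrt{\Lambda(N/R)}\ge\tfrac12c_0^2\min\big\{N,\ \kappa\sqrt{\Lambda(N/\kappa)}\big\}.\qquad∎$$

## G PROOF OF PROPOSITION 1

Choose an integer $q\ge3$ with

$$\chi=\frac{c(q-1)^2}{q(q+1)}>1.$$

Start from a root $o$. To every vertex at depth less than $D$, attach $q-1$ cliques, each consisting of that vertex and $q-1$ new vertices of the next depth. Such a vertex has $m=(q-1)^2$ children, so $N\le q^{2D}$.

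The Laplacian of each clique is at most $q$ times the identity on that clique, and each vertex lies in at most $q$ cliques. Hence $\lambda_{\max}(\mathcal L)\le q^2$.

Let $\sigma=1$, and fix an input with $s(x)=f(x)=1$. Agents at even depths observe it $q-1$ times, and agents at odd depths observe it $q$ times. The Hessian $h_r$ at depth $r$ is then $q$ or $q+1$. Thus $\xi=q$ and $\gamma m/h_r\ge\chi$. The recursion converges because $\gamma\lambda_{\max}(\mathcal L)<2\xi$.

By symmetry, the iterates depend only on depth. The two initial values are $1-1/q$ and $1-1/(q+1)$. Let $w$ be their midpoint and $a>0$ half their distance. Put $y_r(k)=(-1)^{r+k+1}(W_r(k)-w)$, so that $y_r(0)=a$. For $r<D$,

$$y_r(k+1)=\Big(\frac{\gamma(m+\mathbf 1_{r>0})}{h_r}-1\Big)y_r(k)+\frac\gamma{h_r}\big(m\,y_{r+1}(k)+\mathbf 1_{r>0}\,y_{r-1}(k)\big).$$

The coefficients are nonnegative and sum to at least $\mu=2\chi-1>1$. By induction, $y_r(k)\ge a\mu^k$ whenever $r+k\le D$. In particular,

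$$|W_o(D)-w|\ge a\mu^D\ge aN^\delta,\qquad\delta=\frac{\log\mu}{2\log q}.$$

Finally, $W^*$ is a weighted mean of the initial values. Hence $|W^*-w|\le a$ and $0<\max_j|W_j(0)-W^*|\le2a$, which gives the claim. ∎
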